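# Partially Adaptive Action Makes Strictly Causal State Communication Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joint communication and state estimation is studied when the channel encoder knows the past states and the action encoder knows only a fixed function of each of them. Choudhuri and Mitra gave single-letter capacity–distortion functions for the two extremes, in which this function is constant or the identity. It is shown that between these extremes the capacity–distortion function is uncomputable. For any fixed $\Delta$, no algorithm that takes a finite-alphabet channel as input can distinguish channels that carry $\Delta$ message bits per use at zero distortion from channels on which the distortion is bounded away from zero even with no message. This holds for deterministic channels with i.i.d. uniform states and Hamming distortion on one component of the state. Consequently, no finite-letter formula of the usual form, with computable cardinality bounds, is correct to within a fixed number of bits for all channels. The proof is a reduction from the sofic value of subgroup tests.

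## I. Introduction

Picture a survey vehicle with two decision makers on board. A controller chooses the actions, and a transmitter reports a message and the state of the environment to a remote station. The transmitter has the complete record of past states. The controller has only part of that record, for instance the readings of its own sensors. How should it use them, and what tradeoff between rate and distortion results?

We call this setting *partially adaptive action*. Both encoders know the message. At time $i$ the channel encoder knows $S^{i-1}$, while the action encoder knows $t(S_1),\dots,t(S_{i-1})$ for a fixed function $t$.

Channels with action-dependent states are due to Weissman [2], and the capacity–distortion function was developed in [3], [4]. Choudhuri and Mitra [1] combined the two in order to measure the value of adaptive action. They proved a single-letter formula for constant $t$ and stated another for $t(s)=s$. Since the information of the two encoders is nested, one would expect a layered block Markov code to interpolate between these formulas. Related problems in which the receiver recovers all sources or all states do have single-letter answers [5], [6]. When only a function of the sources is wanted, however, structured codes can beat the standard random constructions [7], [8].

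We show that no interpolating formula of the usual form exists. No algorithm approximates the capacity–distortion function of every finite-alphabet channel to within a fixed number of bits. We also show that the formula of [1] for non-adaptive action returns if the decoder sees what the action encoder sees.

Undecidability results are known for channels with memory [9] and for network coding [10]. Recent work establishes uncomputability for relay and interference channels and Gaussian networks (see [11] and the work of Peng and others described there), and for quantum capacity [12]. The present model is classical and memoryless, with one message and one receiver. One encoder knows everything the other knows, and in our construction neither observes anything that depends on the channel inputs. Without the distortion constraint its capacity is simply $\max I(A,X;Y)$.

The undecidable problem we use comes from the refutation of the Aldous–Lyons conjecture [13], [14]. The plan of forcing good codes to carry a combinatorial structure is familiar from work such as [10], and entropies of randomly selected coordinates also appear in [12]. Our converse uses the Friedgut–Kalai–Naor theorem [15], Marton's coupling [16], and a copying argument in the spirit of [17]. The contribution here is a mechanism by which partial knowledge of the past forces the actions to permute random labels that the decoder essentially never learns.

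Section II states the results, constructs the channel, and proves achievability and the converse. Section III proves the rigidity lemma used in the converse. Section IV gives two examples, and Section V concludes.

## II. Problem Setup and Main Result

All alphabets are finite and logarithms are binary. A channel consists of memoryless laws $p(s|a)$ and $p(y|a,x,s)$, an observation $T=t(S)$, and a distortion measure $d(s,\hat s)$. Letting the output depend on $a$ adds no generality [1, Remark 1]. A $(2^{nR},n)$ code consists of

- a uniform message $M\in[1:\lceil 2^{nR}\rceil]$,
- an action encoder $a_i(m,t^{i-1})$, $i\in[1:n]$,
- a channel encoder $x_i(m,s^{i-1})$, $i\in[1:n]$, and
- a decoder that maps $y^n$ to $(\hat m,\hat s^n)$.

A pair $(R,D)$ with $R\ge0$ is achievable if some sequence of codes has $\mathsf P\{\hat M\ne M\}\to0$ and $\limsup\frac1n\sum_i\mathsf E\,d(S_i,\hat S_i)\le D$. Let $C(D)$ be the supremum of the achievable rates, with $C(D)=-\infty$ if there are none.

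For constant $t$, Theorem 1 of [1] can be written as

$$
C^{A}(D)=\max\,\bigl[I(A,X;Y)-I(U;S|A,X,Y)\bigr].\tag{1}
$$

The maximum is over $p(a,x)p(u|a,x,s)$ and $\hat s(u,a,x,y)$ such that $\mathsf E\,d(S,\hat S)\le D$ and

$$
I(U;S|A,X,Y)\le I(X;Y|A).\tag{2}
$$

For $t(s)=s$ and states that do not depend on the action, the formula stated in [1, Theorem 2] is (1) without the constraint (2).

Call a channel *elementary* if it has the following form.

- The state is $S=(T,Z)$, where $T$ and $Z$ are independent and uniform whatever the action.
- The output is a deterministic function of $(A,X,T,Z)$.
- The distortion is $\mathbb 1\{\hat Z\ne Z\}$.

An elementary channel is specified by one finite table.

**Theorem 1.** *Fix an integer $\Delta\ge1$. No algorithm, given an elementary channel promised to be of one of the following two types, decides which:*

*(a) $C(0)\ge\Delta$;*

*(b) $C(D)=-\infty$ for some $D>0$.*

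*In fact, no algorithm halts on every elementary channel of type (b) and on none of type (a).*

*Remark 1.* An elementary channel is a state-dependent multiple access channel with a common message. Theorem 1 therefore also applies between the symmetric and asymmetric cases of [1, Section IV-C].

*Remark 2.* The alphabets are part of the input and are not bounded in advance. We do not claim that $C(0)$ is a noncomputable number for any single channel.

By an *effective formula* we mean an expression

$$\Phi=\max\{g_0(x):\ x\in[0,1]^j,\ g_1(x)\ge0,\dots,g_r(x)\ge0\},$$

where $j$, $r$ and programs for the computable continuous functions $g_0,\dots,g_r$ can be computed from the channel and $D$. This covers (1). It also covers any maximum of information quantities over a computable number of channel uses, with computable cardinality bounds, under Markov, distortion and non-strict information constraints. Write $x^+=\max\{x,0\}$.

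**Corollary 1.** *Fix an integer $\Delta\ge1$. Neither an algorithm nor the positive part of an effective formula gives $C(0)^+$ to within $\Delta$ for all elementary channels. The same holds if the task is instead to give $C(D)^+$ for all rational $D>0$.*

*Proof.* In either case there is a procedure that halts exactly when the proposed value is less than $\Delta+1$. For a formula this holds because $\Phi<\Delta+1$ is equivalent to positivity of the computable number $\min_x\max\{\Delta+1-g_0,-g_1,\dots,-g_r\}$. Run the procedure at $D=0$, or in parallel at $D=1,\frac12,\frac13,\dots$. It halts on channels of type (b), and it never halts if $C(0)\ge2\Delta+1$. This contradicts Theorem 1. ∎

We recall three known results before the proof of Theorem 1.

A *subgroup test* consists of a finite set $\mathcal G$ of generators, a finite set $\mathcal K$ of words in the free group on $\mathcal G$, and a rational payoff function $\varphi:2^{\mathcal K}\to[0,1]$. An assignment $\sigma$ of permutations of a finite nonempty set $\Omega$ to the generators extends multiplicatively to words. Put

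$$
\operatorname{val}(\sigma)=\frac1{|\Omega|}\sum_{\omega\in\Omega}\varphi\bigl(\{w\in\mathcal K:\sigma(w)\omega=\omega\}\bigr).
$$

The *sofic value* is $\operatorname{val}=\sup_{\Omega,\sigma}\operatorname{val}(\sigma)$. The rational tests of [13] take this form after averaging over their challenges.

**Lemma 1** ([13], [14]). *No algorithm, given a subgroup test and an integer $k\ge1$, computes $\operatorname{val}$ to within $1/k$.*

**Lemma 2** ([15]). *There is an absolute constant $c$ such that every $f:\{\pm1\}^k\to\{\pm1\}$ differs from some function $\pm x_j$ on at most a fraction $c(1-W_1(f))$ of its inputs. Here $W_1(f)=\sum_j\hat f(\{j\})^2$ is the Fourier weight of $f$ at level one.*

**Lemma 3** ([16]). *A random $B\in\{\pm1\}^k$ can be coupled with a uniform $B^*$ so that their expected Hamming distance is at most $\sqrt{k(k-H(B))}$.*

Theorem 1 rests on the following reduction.

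**Theorem 2.** *From a subgroup test and positive integers $\Gamma,\Lambda$, one can compute an elementary channel such that, with $R^*=\Lambda-\Gamma(1-\operatorname{val})$,*

$$
C(0)\le R^*+2,\qquad\text{and}\qquad C(0)\ge R^*-2\ \text{ if }R^*\ge1 .
$$

*Proof of Theorem 1.* First, $C(0)=-\infty$ implies (b). Indeed, if some rate were achievable at every $D>0$, fixing the best message would give zero-rate codes whose distortion tends to zero.

Suppose that an algorithm halts on type (b) and not on type (a). Given a test and $k$, construct channel $j$, for each $j\in[1:k]$, with

$$\Gamma=k(\Delta+5),\qquad \Lambda=(k-j)(\Delta+5)+\Delta+2 .$$

If $\operatorname{val}\ge j/k$, then $R^*\ge\Delta+2$ and channel $j$ has type (a). If $\operatorname{val}\le(j-1)/k$, then $R^*\le-3$ and it has type (b).

Run the algorithm on these channels in parallel, and enumerate all $(\Omega,\sigma)$. Stop on finding $j\in[1:k+1]$ and $\sigma$ such that $\operatorname{val}(\sigma)>(j-2)/k$, and either $j=k+1$ or the algorithm has halted on channel $j$. The search ends, because the least $j$ with $\operatorname{val}\le(j-1)/k$ eventually qualifies. When it ends, $(j-2)/k<\operatorname{val}<j/k$. This contradicts Lemma 1. ∎

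### A. Construction of the Channel

The idea is as follows. The action encoder sees half of the symbols that the decoder needs, and it must supply half of the symbols that the channel carries. Which half it sees depends on random tags. The channel has almost no capacity to spare for describing the tags. The action encoder must therefore reproduce their pattern at positions that are essentially fixed in advance. These positions define permutations, which the channel submits to the test.

**Words and slots.** Enlarge $\mathcal K$ so that it contains the empty word $e$ and is closed under deleting the first letter of a reduced word. The payoff ignores the added words. Every nonempty word of $\mathcal K$ is $gu$ or $g^{-1}u$ for a generator $g$ and a shorter $u\in\mathcal K$. Associate with it the *arc* $(u,g,gu)$ or $(g^{-1}u,g,u)$, respectively. Thus every arc has the form $(w,g,gw)$.

The set $\mathcal P$ of *slots* consists of an early slot $o$, an early slot $\bar g$ for each $g\in\mathcal G$, and a late slot $w$ for each $w\in\mathcal K$.

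**Tags and settings.** Choose $L\ge2|\mathcal K|$ such that

$$|\mathcal K|\,2^{1-L}\le\frac1{2\Gamma}.\tag{3}$$

The set of *colors* is $\mathcal C=[1:L+|\mathcal P|]$. The first $L$ colors are *ordinary*. The others are *anchors* $\gamma_p$, one for each slot $p$. Let $\mathcal C_p=[1:L]\cup\{\gamma_p\}$. Give each arc $r$ two ordinary colors $\alpha_r,\beta_r$, using no color twice.

A *tag* is a vector $b=(b^c)\in\{\pm1\}^{\mathcal C}$. A *setting* $\theta$ consists of a vector $\theta_p\in\{\pm1\}^{\mathcal C_p}$ for every slot $p$. Let $k_0$ be the number of bits in a tag and a setting together. The *score* of a setting is

$$
\operatorname{sc}(\theta)=\varphi\bigl(\{w\in\mathcal K:\ \theta_w^{[1:L]}=\pm\theta_e^{[1:L]}\}\bigr),
$$

where one sign applies to the whole vector.

**Wires.** Each *wire* $k$ has a *view sign* $v_k(b,\theta)$ and a *drive sign* $d_k(\theta)$, listed below. The function $\operatorname{EQ}$ equals $1$ if all its arguments agree and $-1$ otherwise.

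| Wire | Number | View sign | Drive sign |
|---|---|---|---|
| copy $(p,c)$, $c\in\mathcal C_p$ | $\mu_c$ | $b^c$ | $\theta_p^c$ |
| tie $p$ | $1$ | $\operatorname{EQ}(b^{\mathcal C_p})$ | $\operatorname{EQ}(\theta_p)$ |
| arc $r=(w,g,gw)$ | $1$ | $\theta_o^{\alpha_r}\theta_{\bar g}^{\beta_r}$ | $\theta_w^{\alpha_r}\theta_{gw}^{\beta_r}$ |

Here $\mu_c=(h+1)(2|\mathcal P|)^c$, and $h$ is the number of tie and arc wires. Let $m$ be the total number of wires.

Each wire has two *lanes*, labeled $+1$ and $-1$. The lane labeled by the view sign is *viewed*, and the lane labeled by the drive sign is *driven*.

**One channel use.** A channel use comprises $N$ *cells*, each with its own tag, setting and $m$ wires. Lanes carry symbols in $\{0,1\}^\ell$. Let $N_0$ be a common denominator of the values of $\varphi$.

- $T$ consists of the $N$ tags, a symbol $F$ for each lane, and $J=(J',J'')\in[1:N]\times[1:N_0]$.
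- $Z$ consists of a symbol $W$ for each lane, and $G\in\{0,1\}^\Gamma$.
- $A$ consists of the $N$ settings and a symbol $K$ for each lane.
- $X$ consists of a symbol $X'$ for each lane, and $X''\in\{0,1\}^\Lambda$.

For each lane, the output contains

$$
P=\begin{cases}F\oplus W&\text{if the lane is viewed,}\\ F&\text{otherwise,}\end{cases}
\qquad
Q=\begin{cases}K&\text{if the lane is driven,}\\ X'&\text{otherwise.}\end{cases}
$$

The output also contains $X''$. Finally, the use is *accepted* if $J''\le N_0\operatorname{sc}(\theta)$, where $\theta$ is the setting of cell $J'$. The output contains $G$ if the use is accepted, and an erasure symbol otherwise.

To recover $W$, the decoder needs $O=P\oplus W$. Note that

$$F=O\ \text{ on viewed lanes},\qquad F=P\ \text{ on the other lanes}.\tag{4}$$

**Choice of $N$ and $\ell$.** Let $B=(b_1,\dots,b_\nu)$ consist of $\nu$ independent uniform tags, and let $\theta_1(B),\dots,\theta_\nu(B)$ be arbitrary setting-valued functions. A *coupling* $\kappa$ is a joint law of $(B,\tilde B)$ with uniform marginals. For a function $f$, write $\kappa(f)=\mathsf P\{f(B)\ne f(\tilde B)\}$. The *imbalance* of $\kappa$ is

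$$
\operatorname{Imb}(\kappa)=\sum_{i=1}^\nu\sum_{k=1}^m\Bigl[\kappa\bigl(v_k(b_i,\theta_i)\bigr)-\kappa\bigl(d_k(\theta_i)\bigr)\Bigr].
$$

The following lemma is proved in Section III.

**Lemma 4.** *There is a constant $c_0$, computable from the test and $L$, such that for all $\nu$ and $\eta$ the following holds. If $|\operatorname{Imb}(\kappa)|\le\eta$ for every coupling $\kappa$, then*

$$
\sum_{i=1}^\nu\mathsf E\operatorname{sc}(\theta_i(B))\le\nu\bigl(\operatorname{val}+|\mathcal K|2^{1-L}\bigr)+c_0\eta .
$$

Since $c_0$, $m$ and $k_0$ do not depend on $N$ or $\ell$, we can choose $N\ge\Lambda+2$ and $\ell$ so that

$$
\epsilon:=\frac{6(1+2k_0)}{\ell}+4m\sqrt{\frac{|\mathcal C|(\Lambda+2)}{N}}\le\frac1{2\Gamma c_0}.\tag{5}
$$

This completes the construction.

### B. Proof of Achievability

Suppose that $R^*\ge1$, and let $R=\lfloor R^*-1\rfloor$. Choose $(\Omega,\sigma)$ with $\operatorname{val}(\sigma)>\operatorname{val}-1/(2\Gamma)$. Divide time into blocks of $|\Omega|$ uses. The $N$ cell positions are operated separately and identically, so we describe one. Its cells are indexed by $(j,\omega)$, where $j$ is the block and $\omega\in\Omega$.

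**Settings.** The action encoder copies earlier tags, restricted to the colors of each slot:

$$
\begin{aligned}
\theta_o(j+1,\omega)&=b(j,\omega),\\
\theta_{\bar g}(j+1,\omega)&=b(j,\sigma(g)\omega),\\
\theta_w(j+2,\omega)&=b(j,\sigma(w)\omega).
\end{aligned}
$$

Slots left undefined in the first two blocks are filled with ones.

For each wire, every cell after the first block has a *partner* in one of the next two blocks, whose drive sign equals the view sign of the given cell.

- For a copy or tie wire of slot $p$, the partner is the cell whose slot $p$ receives the given cell's tag.
- For the arc $r=(w,g,gw)$, the partner of $(j+1,\omega)$ is $(j+2,\sigma(w)^{-1}\omega)$. Both signs equal $b^{\alpha_r}(j,\omega)\,b^{\beta_r}(j,\sigma(g)\omega)$.

For each wire, the partner map is injective and does not depend on the states.

**Encoding.** On the corresponding lanes of the partner, the action encoder sends the earlier symbols $F$ and the channel encoder sends the earlier symbols $O$. The channel encoder can compute $O$ because it knows the past states and hence the past actions. The driven lane of the partner is the viewed lane of the earlier cell. By (4), the output $Q$ therefore equals the earlier $O$ on both lanes.

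In every use, $R$ bits of $X''$ carry the message. The other $\Lambda-R$ bits serve a first-in first-out queue of the erased strings $G$.

**Decoding.** The decoder reads the message and the queue. It computes $W=P\oplus O$ for all but a bounded number of uses.

Two independent tags agree up to sign on the ordinary colors with probability $2^{1-L}$. By (3), the average acceptance probability in each block after the second is at least $\operatorname{val}(\sigma)-1/(2\Gamma)$. The mean arrival rate of the queue is thus less than $\Gamma(1-\operatorname{val})+1\le\Lambda-R$ bits per use. The acceptance patterns of these blocks are i.i.d., so the strong law of large numbers shows that the final backlog is $o(n)$ almost surely.

By bounded convergence, the expected distortion tends to zero. Hence $C(0)\ge R\ge R^*-2$. ∎

### C. Proof of the Converse

Consider codes of rate $R$ with vanishing error probability and distortion. Fano's inequality, applied to $M$ and to each $Z_i$, gives $H(M,Z^n|Y^n)\le n\epsilon_n$ with $\epsilon_n\to0$. Take $n$ so large that $\epsilon_n\le1$.

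There are $\nu=nN$ cells and $2m\nu$ lanes. Put $H_0=2m\nu\ell$. In this subsection $B$ is the array of all tags, and $J,F,W,G,P,Q,O$ denote whole arrays over the $n$ uses.

The map $(M,B,J,F,W,G)\mapsto(M,B,J,P,W,G)$ is a bijection. Indeed, once the earlier states have been recovered, the current action and viewed lanes are known, and the current $F$ can be recovered from $P$ and $W$. It follows that

$$M,\ B,\ J,\ P,\ O,\ G\quad\text{are independent and uniform}.\tag{6}$$

A value of this tuple determines all states, inputs and outputs. We call it a *run*.

**The rate.** The action at time $i$ is independent of $J_i$. The average acceptance probability $\bar p$ therefore equals the expected score averaged over all cells. Now

$$
\begin{aligned}
nR+2H_0+n\Gamma&\overset{(a)}\le H(M,P,Z^n)\\
&\overset{(b)}\le H(Y^n)+n\epsilon_n\\
&\overset{(c)}\le 2H_0+n(\Lambda+1)+n\Gamma\bar p+n\epsilon_n .
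\end{aligned}
$$

Here (a) follows from (6), and (b) holds because $P$ is part of $Y^n$. Step (c) counts $P$, $Q$, $X''$, the acceptance indicators and the unerased strings. Thus

$$R\le\Lambda+1-\Gamma(1-\bar p)+\epsilon_n.\tag{7}$$

It remains to show that $\bar p\le\operatorname{val}+1/\Gamma$.

**The decoder learns little about the tags.** Put

$$\Xi_0=(M,J,P,G),\qquad \Xi=(\Xi_0,O,Y^n),\qquad s=n(\Lambda+2)\le\nu .$$

Given $\Xi_0$, the output is determined by $Q$ and $n(\Lambda+1)$ further bits. Hence

$$
H_0+H(Y^n|\Xi_0,O)=H(O,Y^n|\Xi_0)\le H(Y^n|\Xi_0)+n\le H(Q|\Xi_0)+s .
$$

Since $H(Q|\Xi_0)\le H_0$ and $B$ is independent of $(\Xi_0,O)$, we obtain

$$H(Q|\Xi_0)\ge H_0-s,\qquad I(B;\Xi)\le s.\tag{8}$$

**Two runs with the same output.** Let $\tilde B$ be any random array such that $(\Xi,\tilde B)$ has the same law as $(\Xi,B)$. Then $(\Xi,\tilde B)$ defines a second run with the same $\Xi_0$, $O$ and $Q$.

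Let $\mathcal V,\mathcal D$ be the sets of viewed and driven lanes in the first run, and $\tilde{\mathcal V},\tilde{\mathcal D}$ those in the second. Each set has size $m\nu$. Let $\Xi_1$ consist of $\Xi_0$ and the tags and settings of both runs, and put $s_1=(1+2k_0)\nu$.

By (6) and (8), both $O$ and $Q$ have entropy at least $H_0-s_1$ given $\Xi_1$. If $\mathcal U$ is a set of lanes determined by $\Xi_1$, the symbols outside $\mathcal U$ have conditional entropy at most $H_0-\ell\,\mathsf E|\mathcal U|$. Therefore

$$
H(O_{\mathcal U}|\Xi_1),\ H(Q_{\mathcal U}|\Xi_1)\ \in\ \bigl[\ell\,\mathsf E|\mathcal U|-s_1,\ \ell\,\mathsf E|\mathcal U|\bigr].\tag{9}
$$

By (4), everything the action encoder observes in the first run is a function of $(\Xi_1,O_{\mathcal V})$. Hence so is $Q_{\mathcal D}$. Since $|\mathcal V|=|\mathcal D|$, (9) gives

$$
H(O_{\mathcal V}|Q_{\mathcal D},\Xi_1)=H(O_{\mathcal V}|\Xi_1)-H(Q_{\mathcal D}|\Xi_1)\le s_1 .
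$$

The same statements hold for the second run. Consequently

$$
0\le H(O_{\mathcal V\cup\tilde{\mathcal V}}|\Xi_1)-H(Q_{\mathcal D\cup\tilde{\mathcal D}}|\Xi_1)\le2s_1 ,
$$

and (9) yields

$$
\bigl|\,\mathsf E|\mathcal V\cup\tilde{\mathcal V}|-\mathsf E|\mathcal D\cup\tilde{\mathcal D}|\,\bigr|\le3s_1/\ell.\tag{10}
$$

Observe that $|\mathcal V\cup\tilde{\mathcal V}|-m\nu$ is the number of wires whose view signs differ between the two runs. Likewise, $|\mathcal D\cup\tilde{\mathcal D}|-m\nu$ counts the differing drive signs.

**Passing to uniform tags.** Apply Lemma 3 conditionally on $\Xi$. By (8) and Jensen's inequality, we obtain a uniform $B^*$, independent of $\Xi$, at expected Hamming distance at most $\sqrt{\nu|\mathcal C|s}$ from $B$.

Given $\Xi$, draw a random map $\psi$ by sampling each value $\psi(x)$ from the conditional law of $B$ given $\Xi$ and $B^*=x$. We may then take $B=\psi(B^*)$, with $B^*$ independent of $(\Xi,\psi)$.

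For fixed $(\Xi,\psi)$, let $\theta_i(x)$ be the setting of cell $i$ in the run with tags $\psi(x)$. Let $\eta(\Xi,\psi)=\max_\kappa|\operatorname{Imb}(\kappa)|$ for these functions.

Choose any coupling $\kappa$ depending on $(\Xi,\psi)$. Draw $(B^*,\tilde B^*)$ from it, and set $B=\psi(B^*)$ and $\tilde B=\psi(\tilde B^*)$. Then (10) applies. The signs in these two runs are those in the definition of $\operatorname{Imb}(\kappa)$, except that the view signs use the tags $B,\tilde B$ in place of $B^*,\tilde B^*$. One changed tag affects at most $m$ signs, so

$$
|\mathsf E\operatorname{Imb}(\kappa)|\le3s_1/\ell+2m\sqrt{\nu|\mathcal C|s}=\nu\epsilon/2 .
$$

Apply this once with $\kappa$ maximizing $\operatorname{Imb}$, and once with $\kappa$ maximizing $-\operatorname{Imb}$. Both maxima are nonnegative, because the identity coupling has imbalance zero. Hence $\mathsf E\,\eta\le\nu\epsilon$.

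Averaging Lemma 4 over $(\Xi,\psi)$, and using (3) and (5), gives $\bar p\le\operatorname{val}+1/\Gamma$. By (7), $R\le R^*+2$. This completes the proof of Theorem 2. ∎

## III. Rigidity of Partially Adaptive Action

We now prove Lemma 4. All implied constants below are computable from the test, $L$ and the absolute constant in Lemma 2. None depends on $\nu$.

Suppose that the functions $\theta_i$ are replaced by $\theta_i'$ with $\sum_i\mathsf P\{\theta_i\ne\theta_i'\}=O(\eta)$. Then the total expected score and every imbalance change by $O(\eta)$. We make a bounded number of such modifications without changing notation.

An *entry* is one of the Boolean functions $\theta_{i,p}^c$, and its color is $c$. A *bit* is one of the variables $b_u^c$.

**Step 1: the entries are odd.** Put

$$a=\sum_{i,p,c}\mathsf P\{\theta_{i,p}^c(-B)=\theta_{i,p}^c(B)\},$$

and take $\tilde B=-B$. The view sign of a copy wire always changes, so the copy wires contribute at least $(h+1)a$ to the imbalance. The drive sign of a tie or arc wire is unchanged when all entries of its cell change sign. These wires therefore contribute at least $-ha$. Hence $a\le\eta$.

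Redefine each entry on half of the cube so that it is an odd function of $B$. All signs of tie and arc wires are now even functions of $B$.

**Step 2: the entries are signed bits.** Obtain $B'$ from $B$ by flipping each bit independently with probability $1/4$, and let $\kappa_\pm$ be the law of $(B,\pm B')$. For Boolean $f$,

$$
\kappa_-(f)-\kappa_+(f)=\sum_{|I|\text{ odd}}2^{-|I|}\hat f(I)^2 .
$$

This equals $0$ for even $f$ and $\frac12$ for a bit. In general it is at most $\frac12-\frac38(1-W_1(f))$. Therefore

$$
\tfrac38\sum_{i,p,c}\bigl(1-W_1(\theta_{i,p}^c)\bigr)\le\operatorname{Imb}(\kappa_-)-\operatorname{Imb}(\kappa_+)=O(\eta).
$$

By Lemma 2, we may assume that every entry is a bit or the negative of a bit. We say that the entry *uses* that bit.

**Step 3: the colors are correct.** Give each entry of color $c$ the weight $\mu_c$. Let $\lambda_j$ be the total weight of the entries that use bit $j$, and let $c(j)$ be the color of that bit. Let $\bar\mu_c$ be $\mu_c$ times the number of slots $p$ with $c\in\mathcal C_p$. Thus bit $j$ is the view sign of $\bar\mu_{c(j)}$ copy wires.

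For a fixed sign array $y$, let $\kappa_y$ be the law of $(B,yB)$, with coordinatewise multiplication. Even functions cancel in the following difference:

$$
\operatorname{Imb}(\kappa_{-y})-\operatorname{Imb}(\kappa_y)=\sum_jy_j\bigl(\bar\mu_{c(j)}-\lambda_j\bigr).
$$

Maximizing over $y$ gives

$$\sum_j|\bar\mu_{c(j)}-\lambda_j|=O(\eta).\tag{11}$$

If bit $j$ is used by an entry of larger color, the choice of the $\mu_c$ gives $\lambda_j\ge2\bar\mu_{c(j)}$, and so $\lambda_j\le2|\bar\mu_{c(j)}-\lambda_j|$. The entries that use a bit of smaller color therefore have total weight $O(\eta)$.

Next fix a color $c$. The sum of $\bar\mu_{c(j)}$ over the bits of color at least $c$ equals the total weight of the entries of color at least $c$. All but $O(\eta)$ of that weight uses such bits. By (11), the entries of color less than $c$ that use such bits have weight $O(\eta)$. Summing over $c$, only $O(\eta)$ entries use a bit of the wrong color.

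By (11), only $O(\eta)$ bits are unused. The color $\gamma_p$ belongs to slot $p$ alone, so the $\nu$ entries $\theta_{i,p}^{\gamma_p}$ use all but $O(\eta)$ of the $\nu$ bits of that color. After changing $O(\eta)$ entries, every entry uses a bit of its own color, and

$$\theta_{i,p}^{\gamma_p}=\pm b_{\pi_p(i)}^{\gamma_p}$$

for a permutation $\pi_p$ of $[1:\nu]$.

**Step 4: each slot holds one tag.** Fix $p$. Obtain $\tilde B$ by flipping $b_u^{\gamma_p}$ for every $u$ whose $L$ ordinary bits are not all equal. This map is an involution, so it defines a coupling.

Only the copy wires $(p,\gamma_p)$ and the tie wire $p$ can change. The view and drive signs of these copy wires each change with probability $1-2^{1-L}$, so they contribute zero. The view sign of the tie wire never changes. Its drive sign at cell $i$ changes exactly when the ordinary entries of $\theta_{i,p}$ are all equal and the ordinary bits of $b_{\pi_p(i)}$ are not.

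The first of these two events has probability $2^{1-L}$. If some ordinary entry of $\theta_{i,p}$ uses a tag other than $b_{\pi_p(i)}$, the corresponding bit of $b_{\pi_p(i)}$ remains free. The second event then has conditional probability at least $\frac12$. If all these entries use $b_{\pi_p(i)}$ but with unequal signs, it has conditional probability $1$.

Hence the drive sign changes with probability at least $2^{-L}$ unless

$$\theta_{i,p}^{[1:L]}=\pm\,b_{\pi_p(i)}^{[1:L]}\tag{12}$$

identically, with one sign for the whole vector. So (12) fails for only $O(\eta)$ cells. We modify these so that (12) holds for all $i$ and $p$.

**Step 5: the permutations compose.** Define $\sigma(g)=\pi_{\bar g}\pi_o^{-1}$ on $\Omega=[1:\nu]$. Fix an arc $r=(w,g,gw)$. Choose a uniformly random subset $E\subseteq\Omega$, independently of $B$. Obtain $\tilde B$ by flipping color $\alpha_r$ in the tags indexed by $E$, and color $\beta_r$ in those indexed by $\sigma(g)E$.

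The view and drive signs of each copy wire change with equal probability. For the tie wire $p$, compare the view sign at cell $\pi_p(i)$ with the drive sign at cell $i$. By (12), they are the same function up to negating the anchor bit, which is uniform and untouched. They too change with equal probability. Since $\pi_p$ is a permutation, the tie wires contribute zero. The other arcs do not involve $\alpha_r$ or $\beta_r$.

The view sign of arc $r$ never changes, since its two bits are flipped together. Its drive sign at cell $i$ changes with probability $\frac12$ if $\pi_{gw}(i)\ne\sigma(g)\pi_w(i)$. There are therefore only $O(\eta)$ such cells.

Taking all arcs together and inducting on word length, all but $O(\eta)$ cells $i$ satisfy

$$\pi_w(i)=\sigma(w)\pi_e(i)\qquad\text{for every }w\in\mathcal K .$$

For such a cell, (12) shows that the set in the definition of $\operatorname{sc}(\theta_i)$ equals $\{w:\sigma(w)\pi_e(i)=\pi_e(i)\}$, except with probability at most $|\mathcal K|2^{1-L}$. Since $\pi_e$ is a permutation,

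$$
\sum_i\mathsf E\operatorname{sc}(\theta_i)\le\nu\operatorname{val}(\sigma)+\nu|\mathcal K|2^{1-L}+O(\eta).
$$

As $\operatorname{val}(\sigma)\le\operatorname{val}$, this proves Lemma 4. ∎

## IV. Illustrative Examples

### A. A Single Wire

Take one cell with a one-bit tag $b$, a one-bit setting $\theta$, and one wire with view sign $b$ and drive sign $\theta$. Omit $J$, $G$ and $X''$. With $\theta_{i+1}=b_i$, the scheme of Section II-B recovers $Z$ exactly after a delay of one use.

Non-adaptive action cannot achieve zero distortion. Given the message, the driven lane is then constant, so $Q$ carries at most $\ell$ bits per use. The decoder needs $2\ell$ bits per use, because $Z^n$ is independent of the message and of $P^n$. Thus adaptation can be essential even when the action encoder's observation is independent of the quantity being estimated.

### B. Observations Seen by the Decoder

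The construction relies on hiding the tags from the decoder. If the action encoder's observations are not hidden, the difficulty disappears.

**Proposition 1.** *For any finite-alphabet channel in which $T$ is a function of $Y$, we have $C(D)=C^A(D)$.*

*Proof.* Only the converse is needed. As in [1], [4], take $U_i=(M,S^{i-1},Y_{i+1}^n)$, which determines $(A_i,X_i)$. Both $U_i\to(A_i,X_i,S_i)\to Y_i$ and $Y^{i-1}\to(U_i,Y_i)\to S_i$ are Markov chains. By the second chain, some function of $(U_i,Y_i)$ estimates $S_i$ at least as well as the decoder does. Moreover,

$$
\begin{aligned}
H(Y^n|M)&=H(S^n,Y^n|M)-H(S^n|M,Y^n)\\
&=\sum_i\bigl[H(S_i,Y_i|A_i,X_i)-H(S_i|U_i,Y_i)\bigr]\\
&=\sum_i\bigl[H(Y_i|A_i,X_i)+I(U_i;S_i|A_i,X_i,Y_i)\bigr].
\end{aligned}
$$

By Fano's inequality, the left side is at most $\sum_iH(Y_i)-nR+o(n)$. It is also at most $\sum_iH(Y_i|A_i)$, because $A_i$ is now a function of $(M,Y^{i-1})$.

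Absorb a uniform time index into $U$. The first bound gives the objective in (1), and the second gives (2). The support lemma bounds the alphabet of $U$, so the limit $n\to\infty$ can be taken along a subsequence. ∎

## V. Conclusions

The two formulas of [1] have no common generalization of the usual form. When the action encoder sees only part of each past state, the capacity–distortion function of finite-alphabet channels cannot be approximated by any algorithm to within a fixed number of bits. The obstruction comes from the estimation requirement, and it disappears when the decoder sees the action encoder's observations.

The proof uses alphabets that grow with the subgroup test. It leaves open whether a single fixed channel of this kind has a noncomputable capacity–distortion function, and what the tradeoff is for the Gaussian channel of [1] under partial adaptation.
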